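\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{{\bm\sigma}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Real}{Re}

\title{Sharp Scaling Factors in Covering Number Bounds\\ for Translation Invariant Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinwart and Fischer showed that rescaling the coordinates of a bounded translation invariant kernel by $\sigma_1,\dots,\sigma_d\ge1$ multiplies the sup-norm log-covering numbers of its reproducing kernel Hilbert space on the Euclidean ball by at most $3^d\sigma_1\cdots\sigma_d$. We prove that, if the covering radius may change by a constant factor, the sharp threshold for arbitrary widths is $\prod_i\max\{1,\sigma_i\}$. Every larger factor works for all such kernels, and no smaller one works even for Gaussian kernels. For kernels with slowly varying log-covering numbers we also determine all possible limiting dependences on the size of a convex domain: they are exactly the positive concave functions of the volume.
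\end{abstract}

\section{Introduction}

Kernel methods adapt to data through the width of the kernel, and their statistical analysis needs to know how covering numbers respond when this width changes, see e.g.\ \cite{SC,VZ,HS}. In this work we determine how strong this response can be.

Throughout, a \emph{kernel} is a bounded, real-valued, translation invariant kernel $k$ on $\R^d$. For $X\subseteq\R^d$ let $H(X)$ be the reproducing kernel Hilbert space (RKHS) of its restriction to $X$. We write
\[
\cH_k(X,\eps):=\log\cN\bigl(\mathrm{Id}:H(X)\to\ell_\infty(X),\eps\bigr)\in[0,\infty]
\]
for the logarithm of the least number of closed $\eps$-balls of $\ell_\infty(X)$ that cover the closed unit ball of $H(X)$. For $\vs\in(0,\infty)^d$ let $D_\vs:=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ and $k_\vs(x,x'):=k(D_\vs x,D_\vs x')$. Starting from $k(x,x')=\exp(-|x-x'|^2)$, this produces the anisotropic Gaussian kernels. Since $\cH_{k_\vs}(X,\eps)=\cH_k(D_\vs X,\eps)$, changing the width is the same as changing the domain.

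Steinwart and Fischer \cite[Theorem~2.4 and Lemma~3.12]{SF} control such a change by covering the new domain with translates of the Euclidean unit ball $B_2^d$. For every kernel and all $\sigma_1,\dots,\sigma_d\ge1$ this gives
\begin{equation}\label{eq:SF}
\cH_k(D_\vs B_2^d,\eps)\le\cN(D_\vs B_2^d,1)\cdot\cH_k(B_2^d,\eps)
\le 3^d\sigma_1\cdots\sigma_d\cdot\cH_k(B_2^d,\eps)\,.
\end{equation}
Later work such as \cite{HS,TWCD} relies on the same argument. It pays in full for every translate, however much the translates overlap. This leaves two questions. What is the best possible factor in \eqref{eq:SF}? And which dependences on the size of the domain really occur?

If the radius $\eps$ may change by a constant factor, the answer to the first question is
\[
V(\vs):=\prod_{i=1}^d\max\{1,\sigma_i\}\,.
\]
More precisely, every factor above $V(\vs)$ is admissible, Gaussian kernels rule out every factor below it, and some change of the radius is unavoidable. We answer the second question for kernels whose log-covering numbers vary slowly as $\eps\to0$. If $A$ is a convex body and $\cH_k(rA,\eps)/\cH_k(A,\eps)$ converges for all $r>0$, then the limit is a concave function of $r^d$. Conversely, for every positive concave function $g$ we construct a $C^\infty$-kernel whose log-covering numbers are asymptotically proportional to $g(\vol X)$, simultaneously for all Jordan measurable sets $X$ of positive volume.

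Section~\ref{sec:results} states these results and relates them to the literature. Section~\ref{sec:proofs} contains the proofs.

\section{Main Results}\label{sec:results}

We first consider arbitrary widths on domains with coordinate symmetries, and then isotropic widths on arbitrary convex domains.

\subsection{Anisotropic Rescaling}

A \emph{convex body} is a compact convex set with non-empty interior. It is \emph{unconditional} if it is invariant under all sign changes of the coordinates, as are $B_2^d$ and $[-1,1]^d$.

\begin{thm}\label{thm:upper}
Let $d\ge1$, $0<\eta\le1$, and $C:=\exp(66\,d^5\eta^{-2})$. Then for all unconditional convex bodies $B\subseteq\R^d$, all kernels $k$, all $\vs\in(0,\infty)^d$, and all $\eps>0$ we have
\[
\cH_k(D_\vs B,C\eps)\le(1+\eta)\cdot V(\vs)\cdot\cH_k(B,\eps)\,.
\]
\end{thm}

By the singular value decomposition, the case $B=B_2^d$ covers all ellipsoids. Better coverings of ellipsoids, see e.g.\ \cite{DPP}, can reduce the factor $3^d$ in \eqref{eq:SF}, but they cannot give the factor of Theorem~\ref{thm:upper}. Indeed, the Borsuk--Ulam theorem shows $\cN(rB_2^d,1)\ge d+1$ for every $r>1$, and as $r\to\infty$ the ratio $\cN(rB_2^d,1)/r^d$ stays above a constant multiple of $d$ by \cite{CFR}. For the cube, at least $2^d$ translates are needed for every $r>1$.

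The next result shows that no further improvement of the factor is possible.

\begin{thm}\label{thm:lower}
Let $B\subseteq\R^d$ be an unconditional convex body and $\vs\in(0,\infty)^d$.
\begin{enumerate}
\item[i)] Let $C\ge1$ and $\Gamma,\eps_0>0$ be such that $\cH_k(D_\vs B,C\eps)\le\Gamma\cdot\cH_k(B,\eps)$ holds for all anisotropic Gaussian kernels $k$ and all $0<\eps\le\eps_0$. Then $\Gamma\ge V(\vs)$.
\item[ii)] If $\max_i\sigma_i>1$, then there are a kernel $k$ and an $\eps>0$ with $\cH_k(B,\eps)\le\log2$ and $\cH_k(D_\vs B,\eps)\ge\log3$.
\end{enumerate}
\end{thm}

Part ii), applied with $V(\vs)$ close to $1$, shows that Theorem~\ref{thm:upper} fails for $C=1$. The symmetry of $B$ cannot be dropped either, even if $B\subseteq D_\vs B$. To see this, let $B:=\{x\in\R^2:|x_2|\le1,\ |x_1-x_2|\le1\}$ and $\vs:=(r,1)$ with $r>1$. The map $x\mapsto x_1-x_2$ sends $B$ onto $[-1,1]$ and $D_\vs B$ onto $(2r-1)[-1,1]$. By part i) for $d=1$, kernels that factor through this map require a factor of at least $2r-1>V(\vs)$.

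The constant $C$ in Theorem~\ref{thm:upper} is large, and we do not claim that it is optimal. For bounds of order $\eps^{-p}$ with a fixed $p$ it may cost more than is gained. However, it does not depend on $k$, $\vs$, or $\eps$, and so its effect vanishes for $p\to0$, which is the regime that motivates \cite{SF}. To make this precise, let
\[
K_p(k,X):=\sup_{\eps>0}\eps^p\,\cH_k(X,\eps)
\]
be the best constant in such a polynomial bound.

\begin{cor}\label{cor:poly}
For all unconditional convex bodies $B\subseteq\R^d$, all $\vs\in(0,\infty)^d$, and all $0<p\le d^{-5}$ we have
\[
V(\vs)^{1-p/2}\le\sup_k\frac{K_p(k_\vs,B)}{K_p(k,B)}\le\exp\bigl(67(d^5p)^{1/3}\bigr)\cdot V(\vs)\,,
\]
where the supremum runs over all kernels with $0<K_p(k,B)<\infty$. In particular, the supremum converges to $V(\vs)$ as $p\to0$.
\end{cor}

\subsection{Dilations of Convex Bodies}

For isotropic widths no symmetry is needed, and more is true: up to small changes of the domain and a constant change of the radius, the log-covering numbers are concave in the volume.

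\begin{thm}\label{thm:concave}
For every convex body $A\subseteq\R^d$ and all $0<\delta<R$ there is a $C\ge1$ with the following property. For every kernel $k$ and every $\eps>0$ with $\cH_k(A,\eps)<\infty$ there is a concave, non-decreasing function $G:[0,\infty)\to[0,\infty)$ such that
\begin{align*}
\cH_k(rA,C\eps)&\le G\bigl((r+\delta)^d\bigr)\,,&& r>0,\\
G\bigl((r-\delta)^d\bigr)&\le\cH_k(rA,\eps)\,,&&\delta<r\le R.
\end{align*}
\end{thm}

For $R=1$ this gives $\cH_k(rA,C\eps)\le\bigl(\frac{1+\delta}{1-\delta}\bigr)^dr^d\,\cH_k(A,\eps)$ for all $r\ge1$. Our next theorem shows that every concave function occurs. Here $a(\eps)\sim b(\eps)$ means $a(\eps)/b(\eps)\to1$ as $\eps\to0$.

\begin{thm}\label{thm:example}
For every $d\ge1$ and every concave function $g:(0,\infty)\to(0,\infty)$ there is a $C^\infty$-kernel $k$ on $\R^d$ such that
\[
\cH_k(X,\eps)\sim g(\vol X)\cdot\log^{4d+2}(1/\eps)
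\]
holds for all bounded, Jordan measurable $X\subseteq\R^d$ with $\vol X>0$.
\end{thm}

Particular nonlinear dependences on the length of an interval appear in Widom's eigenvalue asymptotics \cite{Wi}. In Theorem~\ref{thm:example} the dependence is prescribed, and the shape of $X$ plays no role. The idea of using frequency sets that only see the volume of $X$ comes from the universal sampling sets of Olevskii and Ulanovskii \cite{OU} and of Matei and Meyer \cite{MM}. Our upper bound uses the classical dimension count for band-limited functions, cf.\ \cite{La}.

We call a kernel $k\ne0$ \emph{slowly varying} on $X$ if $\cH_k(X,\cdot)$ is finite and $\cH_k(X,\eps/2)\sim\cH_k(X,\eps)$. By Lemma~\ref{lem:slow} below, finiteness together with $\cH_k(X,\eps^2)=O(\cH_k(X,\eps))$ suffices. In view of K\"uhn's two-sided bounds \cite{Ku}, Gaussian kernels are therefore slowly varying on all convex bodies.

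\begin{cor}\label{cor:profile}
For a convex body $A\subseteq\R^d$ and a function $g$ on $(0,\infty)$ the following statements are equivalent:
\begin{enumerate}
\item[i)] There is a kernel $k$ that is slowly varying on $A$ and satisfies
\[
\lim_{\eps\to0}\frac{\cH_k(rA,\eps)}{\cH_k(A,\eps)}=g(r^d)\,,\qquad r>0.
\]
\item[ii)] The function $g$ is positive, finite, and concave, and $g(1)=1$.
\end{enumerate}
\end{cor}

Similarly, for kernels that are slowly varying on an unconditional convex body $B$, Theorem~\ref{thm:upper} yields an inequality with equal radii:
\[
\limsup_{\eps\to0}\frac{\cH_k(D_\vs B,\eps)}{\cH_k(B,\eps)}\le V(\vs)\,.
\]
Equality holds for the kernel of Theorem~\ref{thm:example} with $g(v)=v$, applied to the coordinates with $\sigma_i>1$, and for a constant kernel if there are no such coordinates.

The change of radius in our results only arises because covering numbers satisfy the chain rule of entropy approximately. If the chain rule is exact, the proofs lose nothing.

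\begin{thm}\label{thm:submodular}
Let $\Phi$ be a real-valued, non-decreasing, translation invariant function on the bounded Borel subsets of $\R^d$ with $\Phi(\emptyset)=0$ and $\Phi(S\cup S')+\Phi(S\cap S')\le\Phi(S)+\Phi(S')$. Then $\Phi(D_\vs B)\le V(\vs)\,\Phi(B)$ for all unconditional convex bodies $B$ and all $\vs\in(0,\infty)^d$. Moreover, $v\mapsto\Phi(v^{1/d}A)$ is concave on $(0,\infty)$ for all convex bodies $A$.
\end{thm}

One example is the information gain $\log\det(\mathrm{Id}+T_S)$, where $T_S$ is the integral operator of a continuous kernel on $L_2(S)$. The closest earlier work that we know is by Kay and Kay \cite{KK}. They deduced from strong subadditivity that the entropy per volume of boxes decreases as the boxes grow, and they left the case of discs open. Theorem~\ref{thm:submodular} settles this case for non-decreasing $\Phi$, an assumption that \cite{KK} does not make. For $\Phi(S)=\vol(S+E)$ with a finite set $E$ and $A=B=B_2^d$, it recovers Kneser's inequality for parallel volumes \cite{Kn} and the Kneser--Poulsen inequality for linear contractions, which is contained in \cite{Cs}. Bounding a submodular function from below by its increments along an ordering is the greedy method of Edmonds \cite{Ed}. The main point of our proofs is to find orderings along which these increments can be compared by translations.

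\section{Proofs}\label{sec:proofs}

We begin with some elementary facts. Let $\cF$ be the closed unit ball of $H(\R^d)$. It is convex, symmetric, and translation invariant, and its restriction to $X$ is the closed unit ball of $H(X)$. We write $\|f\|_X:=\sup_X|f|$ and $\|f\|_\emptyset:=0$.

A subset of $\ell_\infty(X)$ of diameter at most $2\eps$ lies in the $\eps$-ball around the mean of its pointwise supremum and infimum. Hence $\exp\cH_k(X,\eps)$ is the least number of classes in a partition of $\cF$ into sets of $\|\cdot\|_X$-diameter at most $2\eps$. In particular, $\cH_k(X,\eps)$ is non-decreasing and translation invariant in $X$, and for a linear map $\pi$ the kernel $k(\pi\,\cdot,\pi\,\cdot)$ has the same covering numbers on $X$ as $k$ has on $\pi X$. Finally, as in \cite[Lemma~3.12]{SF},
\begin{equation}\label{eq:cover}
\cH_k(X,\eps)\le M\cdot\cH_k(X',\eps)\qquad\text{if $M$ translates of $X'$ cover $X$.}
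\end{equation}

\subsection{A Chain Rule for Covering Numbers}

For $P,Q\subseteq\R^d$ and $s>0$ we call a finite set $\mathcal G\subseteq\cF$ \emph{admissible} if
\[
\|f\|_P\le s\quad\text{for all }f\in\mathcal G
\qquad\text{and}\qquad
\|f-f'\|_Q>s/2\quad\text{for all distinct }f,f'\in\mathcal G.
\]
Let $h_s(Q\,|\,P)\in[0,\infty]$ be the supremum of $\log|\mathcal G|$ over all admissible sets. The definition immediately gives
\begin{equation}\label{eq:mono}
h_s(Q+w\,|\,P')\le h_s(Q\,|\,P)\qquad\text{whenever }w\in\R^d\text{ and }P+w\subseteq P'.
\end{equation}

\begin{lem}\label{lem:chain}
Let $Q_1,\dots,Q_n\subseteq\R^d$ be non-empty, not necessarily disjoint sets, $P_i:=\bigcup_{j<i}Q_j$, and $s>0$. Then
\begin{equation}\label{eq:chain-up}
\cH_k\Bigl(\bigcup_{i=1}^nQ_i,\,s\Bigr)\le\sum_{i=1}^nh_s(Q_i\,|\,P_i)\,.
\end{equation}
Moreover, for every non-empty $I\subseteq\{1,\dots,n\}$ we have
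\begin{equation}\label{eq:chain-low}
\sum_{i\in I}h_s(Q_i\,|\,P_i)\le\cH_k\Bigl(\bigcup_{i\in I}Q_i,\,9^{-|I|}s\Bigr)\,.
\end{equation}
\end{lem}

\begin{proof}
For \eqref{eq:chain-up} we may assume that the sum is finite. Let $\mathcal C\subseteq\cF$ have $\|\cdot\|_{P_i}$-diameter at most $2s$, and fix $f_0\in\mathcal C$. The functions $(f-f_0)/2$ with $f\in\mathcal C$ belong to $\cF$ and are bounded by $s$ on $P_i$. Among them, choose a maximal subset with mutual $\|\cdot\|_{Q_i}$-distances greater than $s/2$. It has at most $\exp h_s(Q_i\,|\,P_i)$ elements and is an $s/2$-net. Hence $\mathcal C$ is covered by that many $\|\cdot\|_{Q_i}$-balls of radius $s$ with centers in $\mathcal C$. This splits $\mathcal C$ into classes of $\|\cdot\|_{P_i\cup Q_i}$-diameter at most $2s$. Starting from $\mathcal C=\cF$ and refining for $i=1,\dots,n$ gives \eqref{eq:chain-up}.

For \eqref{eq:chain-low} write $I=\{i_1<\dots<i_\nu\}$ and choose admissible sets $\mathcal G_l$ for the pairs $P_{i_l},Q_{i_l}$. Since $8\sum_{l\le\nu}9^{-l}<1$, each tuple $(f_l)\in\prod_l\mathcal G_l$ defines a function $f:=8\sum_l9^{-l}f_l\in\cF$. Suppose that two tuples first differ at position $l$. All their later entries are bounded by $s$ on $Q_{i_l}$, and so
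\[
\|f-f'\|_{Q_{i_l}}>8\cdot9^{-l}\Bigl(\frac s2-2s\sum_{j\ge1}9^{-j}\Bigr)=2\cdot9^{-l}s\ge2\cdot9^{-\nu}s\,.
\]
Thus at least $\prod_l|\mathcal G_l|$ balls of radius $9^{-\nu}s$ are needed.
\end{proof}

\begin{lem}\label{lem:slow}
Let $k\ne0$ and $X\neq\emptyset$. If $\cH_k(X,\cdot)$ is finite and $\cH_k(X,\eps^2)=O(\cH_k(X,\eps))$ as $\eps\to0$, then $k$ is slowly varying on $X$.
\end{lem}

\begin{proof}
Write $b(s):=h_s(X\,|\,X)$. As in the previous proof, a subset of $\cF$ of $\|\cdot\|_X$-diameter at most $2\eps$ is covered by $e^{b(\eps)}$ balls of radius $\eps$ with centers in $\cF$. Using such a center as $f_0$, the same argument covers the part of $\cF$ in each of these balls by $e^{b(\eps/2)}$ balls of radius $\eps/2$. On the other hand, \eqref{eq:chain-low} with all $Q_i=X$ gives $\nu\,b(s)\le\cH_k(X,9^{-\nu}s)$ for all $\nu\ge1$. With $\nu:=\lfloor\log_9(1/(2\eps))\rfloor$ we obtain
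\[
\cH_k(X,\eps/2)-\cH_k(X,\eps)\le b(\eps)+b(\eps/2)\le\frac2\nu\,\cH_k(X,\eps^2)=o\bigl(\cH_k(X,\eps)\bigr)\,.\qedhere
\]
\end{proof}

\subsection{Anisotropic Rescaling}

We stretch one coordinate at a time.

\begin{lem}\label{lem:stretch}
Let $B$ be an unconditional convex body, and let $T$ multiply one coordinate by some $r\ge1$. For every integer $m\ge3$, $\theta:=1-2/m$, and $s>0$ we have
\[
\cH_k(\theta TB,s)\le r\cdot\cH_k\bigl(B,9^{-m(m+1)}s\bigr)\,.
\]
\end{lem}

\begin{proof}
We may assume that $T$ acts on the first coordinate. Write $B=\{(t,y):y\in Y,\ |t|\le a(y)\}$ with a convex set $Y\subseteq\R^{d-1}$. The function $a$ is concave and maximal at $0$. Let $\tau:=a(0)/m$, and for $j=1,\dots,m$ let
\[
Y_j:=\bigl\{y\in Y:\lfloor a(y)/\tau\rfloor=j\bigr\}\qquad\text{and}\qquad n_j:=\lfloor rj\rfloor\ge j\,.
\]
For all $j$ with $Y_j\ne\emptyset$ we define the cells
\[
Q^\pm_{j,l}:=\bigl(\pm[(l-1)\tau,l\tau]\bigr)\times Y_j\,,\qquad l=1,\dots,n_j.
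\]
The cells with $l\le j$ are contained in $B$, and there are at most $m(m+1)$ of them. Moreover, the union of all cells contains $\theta TB$. Indeed, for $(t,y)\in B$ concavity gives $a(\theta y)\ge\theta|t|+2\tau$. Hence $\theta y\in Y_j$ for some $j\ge\theta|t|/\tau+1$, and then $n_j\tau\ge(rj-1)\tau\ge\theta r|t|$.

We order the cells lexicographically by the key $(l-n_j,\pm1,j)$. Let $P^\pm_{j,l}$ be the union of the cells that precede $Q^\pm_{j,l}$, and let $w:=(\tau,0,\dots,0)$. We claim that
\begin{equation}\label{eq:shift}
P^\pm_{j,l}\pm w\subseteq P^\pm_{j,l+1}\,,\qquad 1\le l<n_j.
\end{equation}
Consider the sign $+$ and a cell with indices $j',l'$ that precedes $Q^+_{j,l}$. Then $l'-n_{j'}\le l-n_j\le-1$. If this cell has sign $+$, its translate by $w$ is $Q^+_{j',l'+1}$. This is a cell, and it precedes $Q^+_{j,l+1}$ because both keys have increased by $(1,0,0)$. If the cell has sign $-$, its translate is $Q^-_{j',l'-1}$ for $l'\ge2$ and $Q^+_{j',1}$ for $l'=1$. In both cases the first entry of the new key is at most $l'-n_{j'}<l+1-n_j$, so the translate again precedes $Q^+_{j,l+1}$. Exchanging the signs in this argument proves the other half of \eqref{eq:shift}.

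By \eqref{eq:mono} and \eqref{eq:shift}, the numbers $\rho^\pm_{j,l}:=h_s(Q^\pm_{j,l}\,|\,P^\pm_{j,l})$ are non-increasing in $l$. Therefore
\[
\sum_{l=1}^{n_j}\rho^\pm_{j,l}\le\frac{n_j}{j}\sum_{l=1}^{j}\rho^\pm_{j,l}\le r\sum_{l=1}^{j}\rho^\pm_{j,l}\,.
\]
Now we sum over $j$ and both signs. Applying \eqref{eq:chain-up} on the left and \eqref{eq:chain-low} on the right completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $m:=\lceil4d^2/\eta\rceil$ and $\theta:=1-2/m$, and let $T_i$ multiply the $i$-th coordinate by $\theta^{-d}\max\{1,\sigma_i\}$. The bodies $B_0:=B$ and $B_i:=\theta T_iB_{i-1}$ are unconditional. The last one arises from $B$ by multiplying the coordinates by $\max\{1,\sigma_i\}$, and so it contains $D_\vs B$. Applying Lemma~\ref{lem:stretch} $d$ times gives
\[
\cH_k\bigl(D_\vs B,9^{dm(m+1)}\eps\bigr)\le\theta^{-d^2}V(\vs)\,\cH_k(B,\eps)\,.
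\]
Bernoulli's inequality shows $\theta^{d^2}\ge1-\eta/2\ge(1+\eta)^{-1}$. Finally, we have $m(m+1)\le30d^4\eta^{-2}$ and $30\log9\le66$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
i). Let $k(x,x'):=\exp(-|x-x'|^2)$, $D:=D_\vs$, and $V:=V(\vs)$. We apply the assumption to the Gaussian kernels $k(D^j\cdot,D^j\cdot)$ for $j=0,\dots,n-1$ and obtain
\begin{equation}\label{eq:iterate}
\cH_k(D^nB,\eps)\le\Gamma^n\,\cH_k(B,C^{-n}\eps)\,,\qquad0<\eps\le\eps_0.
\end{equation}
Since $B$ lies between two cubes centered at $0$, the number $M_n:=|D^nB\cap\Z^d|$ lies between two positive constant multiples of $V^n$.

We have $2\sum_{j\ge1}e^{-j^2}<4/5$. So for $d=1$ the eigenvalues of every Gram matrix of $k$ on a finite subset of $\Z$ are at least $1/5$, and tensor products give the bound $5^{-d}$ on $\Z^d$. Consequently, every function on $D^nB\cap\Z^d$ with values $\pm(5^dM_n)^{-1/2}$ is the restriction of an element of $\cF$. This shows
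\begin{equation}\label{eq:signs}
\cH_k(D^nB,\eps_n)\ge M_n\log2\qquad\text{for }\eps_n:=\tfrac12(5^dM_n)^{-1/2}.
\end{equation}
On the other hand, \cite[Theorem~2.1]{SF} and \eqref{eq:cover} give $\cH_k(B,\eps)=O(\log^{d+1}(4/\eps))$ for $0<\eps\le1$. Using \eqref{eq:iterate} with $\eps=\min\{\eps_0,\eps_n\}$ we find $V^n=O(\Gamma^nn^{d+1})$, and hence $\Gamma\ge V$.

ii). Assume $\sigma_1>1$, and let $[-b,b]$ be the projection of $B$ onto the first axis. Put $\beta:=\pi/(2\sigma_1)$ and $k(x,x'):=\cos(\beta(x_1-x_1')/b)$. Then $\cF$ consists of the functions
\[
f_w(x)=w_1\cos(\beta x_1/b)+w_2\sin(\beta x_1/b)\,,\qquad w\in B_2^2.
\]
On $B$ each $f_w$ is bounded by $1$ and oscillates by at most $2\sin\beta$. So its range lies in $[-1,\sin\beta]$ or in $[-\sin\beta,1]$, and two balls of radius $\eps:=(1+\sin\beta)/2<1$ cover $\cF$.

On $D_\vs B$ the supremum norm of $f_w$ equals $|w|$. Hence each $\eps$-ball cuts out of the circle $\{|w|=1\}$ a closed set without antipodal points. If two such sets covered the circle, each would be the negative of the other and they would be disjoint. This is impossible since the circle is connected.
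\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Theorem~\ref{thm:upper} with $\eta:=(d^5p)^{1/3}$ bounds the supremum $\Gamma$ by $(1+\eta)C^pV(\vs)\le e^{67\eta}V(\vs)$. For the lower bound we keep the notation of the previous proof of i). Every Gaussian kernel is allowed in the supremum, so iteration gives $K_p(k,D^nB)\le\Gamma^nK_p(k,B)$. By \eqref{eq:signs} the left side is at least a positive constant times $V^{n(1-p/2)}$. Now let $n\to\infty$.
\end{proof}

\subsection{Dilations of Convex Bodies}

Here we order the points of a randomly shifted lattice by the gauge of the body.

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
After a translation, $0$ is an interior point of $A$. Let $\gamma(x):=\inf\{t>0:x\in tA\}$, which is a sublinear function. Choose $\tau>0$ with $Q:=[-\tau/2,\tau/2]^d\subseteq\delta A$, and put
\[
\nu:=\lceil\tau^{-d}\vol(RA)\rceil\,,\qquad C:=9^\nu\,,\qquad s:=C\eps\,.
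\]
Write $x'\prec x$ if $\gamma(x')<\gamma(x)$, or if $\gamma(x')=\gamma(x)$ and $x'-x$ is lexicographically negative. This is a total order on $\R^d$. For $x\in\R^d$ define
\[
S(x):=\{z\in\tau\Z^d:x+z\prec x\}\qquad\text{and}\qquad\rho(x):=h_s\bigl(Q\,|\,S(x)+Q\bigr)\,.
\]
Each $S(x)$ is finite, and $\{x:z\in S(x)\}$ is a Borel set for each $z$. Hence $\rho$ is measurable. It is also bounded, since \eqref{eq:mono}, \eqref{eq:chain-low}, and \eqref{eq:cover} give $\rho\le h_s(Q\,|\,\emptyset)\le\cH_k(Q,\eps)<\infty$.

For $t\ge1$, sublinearity yields $\gamma(tx+z)-\gamma(tx)\le\gamma(x+z)-\gamma(x)$. Thus $S(x)\subseteq S(tx)$, and $\rho(tx)\le\rho(x)$ by \eqref{eq:mono}. Let $\mu$ be the image of the uniform distribution on $A$ under $x\mapsto x/\gamma(x)$. In polar coordinates we have
\[
G(v):=\tau^{-d}\int_{v^{1/d}A}\rho(x)\,dx=\tau^{-d}\vol(A)\int_0^v\int\rho(u^{1/d}\xi)\,d\mu(\xi)\,du\,.
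\]
The inner integral is non-negative and non-increasing in $u$. So $G$ is non-decreasing and concave.

For $t>0$ and $w\in Q$ let $Z:=(w+\tau\Z^d)\cap tA$ and $\Sigma(t,w):=\sum_{x\in Z}\rho(x)$. The average of $\Sigma(t,w)$ over $w\in Q$ equals $G(t^d)$. The predecessors of $x\in Z$ within $Z$ are exactly the points of $x+S(x)$. Hence $\Sigma(t,w)$ is the sum in Lemma~\ref{lem:chain} for the cells $x+Q$, $x\in Z$, ordered by $\prec$.

If $t=r+\delta$, these cells cover $rA$, because $-Q\subseteq\delta A$. Then \eqref{eq:chain-up} gives $\cH_k(rA,s)\le\Sigma(t,w)$. If $t=r-\delta$ with $\delta<r\le R$, the cells lie in $rA$ and have disjoint interiors, so there are at most $\nu$ of them. Then \eqref{eq:chain-low} gives $\Sigma(t,w)\le\cH_k(rA,\eps)$, which is also true for $Z=\emptyset$. Averaging over $w$ proves both assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
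Statement ii) implies i) by Theorem~\ref{thm:example}, which is proved in the next subsection, applied to $v\mapsto g(v/\vol A)$.

Now assume i). Then $g(1)=1$, and $g$ is positive and finite by \eqref{eq:cover}. Let $0<r_0<r<r_1$ and write $r^d=(1-\alpha)r_0^d+\alpha r_1^d$. For $0<\alpha'<\alpha$ there is a $\delta\in(0,r)$ with
\[
(r-\delta)^d\ge(1-\alpha')(r_0+\delta)^d+\alpha'(r_1+\delta)^d\,.
\]
Theorem~\ref{thm:concave} with $R=r$ therefore provides a $C$ such that
\[
(1-\alpha')\,\cH_k(r_0A,C\eps)+\alpha'\,\cH_k(r_1A,C\eps)\le\cH_k(rA,\eps)\,,\qquad\eps>0.
\]
We divide by $\cH_k(A,\eps)\sim\cH_k(A,C\eps)$, let $\eps\to0$, and then let $\alpha'\to\alpha$. This gives $(1-\alpha)g(r_0^d)+\alpha g(r_1^d)\le g(r^d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:submodular}]
Put $h(Q\,|\,P):=\Phi(P\cup Q)-\Phi(P)\ge0$. For $P\subseteq P'$ we have
\[
\Phi(P\cup Q)+\Phi(P')\ge\Phi(P'\cup Q)+\Phi\bigl(P\cup(Q\cap P')\bigr)\ge\Phi(P'\cup Q)+\Phi(P)\,,
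\]
so $h$ satisfies \eqref{eq:mono}. Both parts of Lemma~\ref{lem:chain} hold with $\Phi$ in place of $\cH_k$. Indeed, the sum in \eqref{eq:chain-up} telescopes, and so does the sum in \eqref{eq:chain-low} after it has been increased by replacing $P_i$ with $\bigcup_{j\in I,\,j<i}Q_j$. The proofs of Lemma~\ref{lem:stretch} and of Theorems~\ref{thm:upper} and~\ref{thm:concave} only use these facts, monotonicity, and translation invariance, and they only involve bounded Borel sets. Hence they apply to $\Phi$. Letting $\eta\to0$ gives the first assertion, and the argument for Corollary~\ref{cor:profile} gives the second.
\end{proof}

\subsection{Kernels with a Prescribed Dependence on the Volume}

We write $e_\lambda(x):=\exp(2\pi i\langle\lambda,x\rangle)$ and fix an $\omega\in\R^d$ such that $1,\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$. For an integer $q\ge1$, a \emph{$q$-cell} is a set $q^{-1}(z+[0,1)^d)\subseteq[-q,q)^d$ with $z\in\Z^d$. There are $J_q:=(2q^2)^d$ such cells.

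\begin{lem}\label{lem:vandermonde}
For every $q\ge1$ there is a $\kappa_q>0$ such that, for every union $U$ of $m\ge1$ distinct $q$-cells and all finitely supported complex coefficients $c_{j,z}$,
\[
\int_U\Bigl|\sum_{j=0}^{m-1}\sum_{z\in\Z^d}c_{j,z}\,e_{j\omega+qz}(x)\Bigr|^2dx\ge\kappa_q\sum_{j,z}|c_{j,z}|^2\,.
\]
\end{lem}

\begin{proof}
The double sum has the form $f=\sum_je_{j\omega}f_j$ with $q^{-1}\Z^d$-periodic functions $f_j$. Let $z_1/q,\dots,z_m/q$ be the corners of the cells and $\zeta_l:=e_\omega(z_l/q)$. Then
\[
f(x+z_l/q)=\sum_{j=0}^{m-1}\zeta_l^{\,j}\,e_{j\omega}(x)f_j(x)\,.
\]
The $\zeta_l$ are distinct by the choice of $\omega$, so the Vandermonde matrix $(\zeta_l^{\,j})$ is invertible. Hence $\sum_l|f(x+z_l/q)|^2\ge c_U\sum_j|f_j(x)|^2$ with some $c_U>0$. We integrate over $[0,1/q)^d$ and apply Parseval's identity. Since there are only finitely many sets $U$, the lemma follows.
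\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Write $L:=\log(1/\eps)$ and
\[
\Psi(L):=2\sum_{1\le n\le L}n^{4d}(L-n)\sim\frac{2L^{4d+2}}{(4d+1)(4d+2)}\,.
\]
Since $g$ can be multiplied by a constant, it suffices to construct a kernel with $\cH_k(X,\eps)\sim g(\vol X)\Psi(L)$. Being positive and concave on $(0,\infty)$, the function $g$ is continuous and non-decreasing. We set $g(0):=0$, which preserves concavity.

\emph{Construction.} For all $n\ge n_1$, where $n_1$ is sufficiently large, let $q_n$ be the largest $q$ with $J_q\le\log n$ and $\kappa_q\ge1/n$. Then $q_n\to\infty$. For $j\ge0$ put
\[
\Delta_{n,j}:=g\bigl((j+1)q_n^{-d}\bigr)-g\bigl(jq_n^{-d}\bigr)
\qquad\text{and}\qquad
N_{n,j}:=\bigl\lfloor n^4\Delta_{n,j}^{1/d}\bigr\rfloor\,.
\]
Both are non-increasing in $j$, and $0\le\Delta_{n,j}\le g(1)$. Uniformly in $m\le J_{q_n}$ we thus have
\begin{equation}\label{eq:count}
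\sum_{j<m}N_{n,j}^d=g(mq_n^{-d})\,n^{4d}+O(n^{4d-4}\log n)\,.
\end{equation}
With $\xi_n:=(n^{4d+6},0,\dots,0)$ we define the frequency sets
\[
\Lambda_n:=\bigl\{\xi_n+j\omega+q_nz:\ 0\le j<J_{q_n},\ z\in\Z^d\cap[0,N_{n,j})^d\bigr\}\,.
\]
Different pairs $(j,z)$ give different frequencies. Moreover, $|\Lambda_n|\le g(1)n^{4d}\log n$, and $\Lambda_n$ lies within distance $O(n^4\log n)$ of $\xi_n$. Therefore
\[
k(x,x'):=\sum_{n\ge n_1}e^{-2n}\sum_{\lambda\in\Lambda_n}\cos\bigl(2\pi\langle\lambda,x-x'\rangle\bigr)
\]
is a $C^\infty$-kernel. By the description of an RKHS through a feature map, see \cite[Theorem~4.21]{SC}, its unit ball $\cF$ consists of the functions
\begin{equation}\label{eq:ball}
f_c=\Real\sum_{n\ge n_1}e^{-n}p_n\,,\qquad p_n=\sum_{\lambda\in\Lambda_n}c_{n,\lambda}e_\lambda\,,\qquad\sum_n|c_n|^2\le1\,,
\end{equation}
where $|c_n|$ is the Euclidean norm of the complex vector $c_n=(c_{n,\lambda})_\lambda$. Note that $|p_n|\le|\Lambda_n|^{1/2}$.

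\emph{Lower bound.} Let $X'\subseteq X$ be a finite union of boxes with volume $v>0$, and let $m_n$ be the number of $q_n$-cells contained in $X'$. Then $m_nq_n^{-d}\to v$. Let $\Lambda_n'\subseteq\Lambda_n$ consist of the frequencies with $j<m_n$. By \eqref{eq:count} we have $|\Lambda_n'|=(g(v)+o(1))n^{4d}$. We only use vectors $c_n$ that are supported on $\Lambda_n'$, and only indices $n_2\le n\le L$, where $n_2$ is large and independent of $\eps$. Lemma~\ref{lem:vandermonde} then gives
\[
\|p_n\|_{L_2(X')}^2\ge|c_n|^2/n\,.
\]
Consider two different members of the family formed by all $p_n$ and all $\overline{p_n}$, with indices $n\ge n'$. The frequencies of one are at distance at least $n^{4d+5}/2$ from those of the other. Since $X'$ is a finite union of boxes, $\int_{X'}e_\xi\,dx=O(1/|\xi|)$. By the Cauchy--Schwarz inequality, the modulus of their inner product in $L_2(X')$ is thus at most
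\[
O(n^{-4d-5})\cdot|\Lambda_n|^{1/2}|\Lambda_{n'}|^{1/2}\,|c_n|\,|c_{n'}|\le n^{-4}\,\frac{|c_n|^2+|c_{n'}|^2}2\,.
\]
Using $2\sum_{n'\ge1}\max\{n,n'\}^{-4}\le3n^{-3}$ we conclude that
\[
\Bigl\|2\Real\sum_np_n\Bigr\|_{L_2(X')}^2\ge2\sum_n\Bigl(\frac1n-\frac3{n^3}\Bigr)|c_n|^2\ge\frac1L\sum_n|c_n|^2\,.
\]
We apply this to the vectors $e^{-n}(c_n-c_n')$. It shows that $\|f_c-f_{c'}\|_X\le2\eps$ implies $\sum_ne^{-2n}|c_n-c_n'|^2\le16vL\eps^2$. Consider the real ellipsoid whose semi-axes are $e^{-n}$ with multiplicity $2|\Lambda_n'|$, for $n_2\le n\le L$. We have just shown that it is covered by $\exp\cH_k(X,\eps)$ Euclidean balls of radius $4\eps\sqrt{vL}$. Comparing volumes yields
\begin{equation}\label{eq:ex-low}
\cH_k(X,\eps)\ge\sum_{n_2\le n\le L}2|\Lambda_n'|\bigl(L-n-O(\log L)\bigr)=\bigl(g(v)+o(1)\bigr)\Psi(L)\,.
\end{equation}

\emph{Approximating spaces.} Cover $X$ by finitely many closed cubes $W_l$ with sides parallel to the axes. Let $W_l'$ be strictly larger concentric cubes with side lengths $w_l$, and put $u:=\sum_lw_l^d$. Choose cut-off functions $\chi_l$ that equal $1$ on $W_l$, are supported in the interior of $W_l'$, and satisfy $\widehat\chi_l(\xi)=O(\exp(-|\xi|^{1/2}))$. Cut-off functions of Gevrey order $3/2$ have this property, see \cite[Section~1.4]{Ho} for their existence. The Fourier series of $\chi_le_\lambda$ on $W_l'$ gives
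\[
e_\lambda=w_l^{-d}\sum_{\xi\in w_l^{-1}\Z^d}\widehat\chi_l(\xi-\lambda)\,e_\xi\qquad\text{on }W_l.
\]
Let $\lambda$ range over a cube $\Omega$ with sides of length $b$ parallel to the axes. If we keep only those $\xi$ that lie in the concentric cube of side length $b+2n^3$, the error is $O(\exp(-n^{3/2}/2))$, uniformly in $\lambda$ and $\Omega$. We partition $X$ into subsets of the $W_l$ and approximate on each piece separately. This gives a complex space $E$ of bounded functions on $X$ that approximates all $e_\lambda$, $\lambda\in\Omega$, with this error and satisfies
\[
\dim E\le\sum_l\bigl(w_l(b+2n^3)+1\bigr)^d\,.
\]

Now let $m:=\lceil uq_n^d\rceil$, which is less than $J_{q_n}$ for large $n$. The frequencies in $\Lambda_n$ with $z\in[0,N_{n,m})^d$ include all those with $j\ge m$, and they lie in a cube $\Omega$ of side length $b=q_nN_{n,m}+O(\log n)$. From $m\Delta_{n,m}\le g(mq_n^{-d})=O(1)$ we get $q_nN_{n,m}=O(n^4)$. For this cube we therefore have
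\[
\dim E\le u\,q_n^dN_{n,m}^d+O(n^{4d-1})\le mN_{n,m}^d+O(n^{4d-1})\,.
\]
There are $\sum_{j<m}(N_{n,j}^d-N_{n,m}^d)$ other frequencies in $\Lambda_n$. Adding their exponentials to $E$ gives a space $E_n$. By \eqref{eq:count}, for all large $n$ and all $p_n$ as in \eqref{eq:ball},
\begin{equation}\label{eq:approx}
\dim E_n\le\bigl(g(u)+o(1)\bigr)n^{4d}
\qquad\text{and}\qquad
\min_{p\in E_n}\|p_n-p\|_X\le\exp(-n^{3/2}/3)\,.
\end{equation}

\emph{Upper bound.} Let $L':=L+\sqrt L$. For small $\eps$, the terms with $n>L'$ in \eqref{eq:ball} add up to at most $\eps/2$ in modulus. So it suffices to cover, for each $n\le L'$, the set of all $e^{-n}p_n$ with radius $\eps/(2L')$, and to add the logarithms of the numbers of balls. Recall that a ball of radius $R$ in a complex normed space of dimension $N$ is covered by $(1+2R/\delta)^{2N}$ balls of radius $\delta$.

For $n\le L^{3/4}$ we use the span of all $e_\lambda$ with $\lambda\in\Lambda_n$. These indices contribute $O(L)\sum_{n\le L^{3/4}}|\Lambda_n|=o(\Psi(L))$. For $L^{3/4}<n\le L'$ the error in \eqref{eq:approx} is at most $\exp(-L^{9/8}/3)\le\eps/(4L')$. So we only need to cover the ball of radius $e^{-n}(|\Lambda_n|^{1/2}+1)$ in $E_n$ with radius $\eps/(4L')$. This contributes at most $2\dim E_n\cdot(\max\{L-n,0\}+O(\log L))$. Summing over $n$ gives
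\begin{equation}\label{eq:ex-up}
\cH_k(X,\eps)\le\bigl(g(u)+o(1)\bigr)\Psi(L)\,.
\end{equation}
Since $X$ is Jordan measurable, both $v$ and $u$ can be chosen arbitrarily close to $\vol X$. The theorem now follows from \eqref{eq:ex-low}, \eqref{eq:ex-up}, and the continuity of $g$.
\end{proof}

\end{document}
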